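# Constrained Markov Decision Processes in Õ(√m) Vector Bellman Sweeps at a Fixed Discount

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often the transition model must be consulted to solve a discounted Markov decision process with $m$ constraints to high accuracy. Dual cutting-plane methods take $\tilde O(m)$ iterations, which is optimal for black-box convex minimization in dimension $m$. We show that $\tilde O(\sqrt m\,(1-\gamma)^{-10})$ exact sweeps suffice, where $\gamma$ is the discount factor. A sweep backs up $m+2$ value functions and propagates one state-action measure by one step. The bound is polylogarithmic in the accuracy and in the number of actions, and it does not depend on the number of states. It holds for every feasible finite instance with known rewards in $[0,1]$, with no Slater, ergodicity or coverage condition. This is an oracle bound: computation between sweeps is not counted. The main tool is a convex smoothing of the Bellman recursion whose temperature adapts to the state and to the multipliers.

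## 1 Introduction

In a constrained Markov decision process (CMDP), one maximizes an expected discounted reward while keeping $m$ other rewards above given thresholds (Altman, 1999). This paper asks how the number of iterations must grow with $m$ when its dependence on the accuracy $\epsilon$ is only polylogarithmic.

Gladin et al. (2023) obtained $\tilde O(m)$ iterations at a fixed discount. They run Vaidya's cutting-plane method on the dual problem and compute each cut by entropy-regularized policy optimization. As they point out, this rate corresponds to the lower bound for convex minimization in dimension $m$ (Nemirovski and Yudin, 1983).

That lower bound concerns methods that see only values and subgradients of the dual function. Evaluating a policy on all the rewards reveals more, namely a vector of $m+1$ action values at every state-action pair. We use this information to reduce the count to $\tilde O(\sqrt m)$.

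### 1.1 Related work

Primal-dual and accelerated dual policy optimization attain $\tilde O(1/\epsilon)$ iterations (Li et al., 2021; Liu et al., 2021). Lu et al. (2026) prove last-iterate bounds without coverage assumptions, at rates polynomial in $1/\epsilon$. The linear rate of Ding et al. (2023) depends on the instance. The interior-point method of Lee and Sidford (2014), applied to the linear program of a CMDP, takes $\tilde O(\sqrt{|\mathcal S|+m})$ Newton steps. We know of no earlier bound that is sublinear in $m$, polylogarithmic in $1/\epsilon$, and free of both $|\mathcal S|$ and instance-dependent constants.

| Method | Iterations | One iteration | Conditions |
|---|---|---|---|
| Liu et al. (2021) | $\tilde O(m/\epsilon)$ | policy gradient step | Slater |
| Gladin et al. (2023) | $\tilde O(m)$ | policy gradient step | Slater, uniqueness, ergodicity |
| Lee and Sidford (2014) | $\tilde O(\sqrt{\lvert\mathcal S\rvert+m})$ | linear systems in the full model | feasibility |
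| **This work** | $\tilde O(\sqrt m)$ | vector Bellman sweep | feasibility |

*Table 1: Iteration counts at a fixed discount. The iterations have different costs; see Remark 1.*

Our dual optimizer adapts existing ideas. Bubeck et al. (2020) showed that Steiner points of nested sets move little. This was recently used for convex optimization in mismatched geometries (Martínez-Rubio and Guzmán, 2026; Martínez-Rubio et al., 2026; Loginov et al., 2026). We combine the acceleration mechanism of the last two papers with minimization over small balls (Carmon et al., 2020), implemented by Newton steps under a stable Hessian (Karimireddy et al., 2018). We also use Lewis weights (Lewis, 1978; Cohen and Peng, 2015) and potential-based reward shaping (Ng et al., 1999). Raising weights only where it is cheap to do so is in the spirit of Luby and Nisan (1993).

### 1.2 Main contributions

We prove that every feasible finite CMDP with known rewards in $[0,1]$ can be solved with $\tilde O(\sqrt m\,(1-\gamma)^{-10})$ exact sweeps (Corollary 4.2). Two new ingredients make this possible.

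The first is a smoothing. For Newton steps to be reliable, the temperature at a state must dominate the sensitivity of its action values to the multipliers. This sensitivity depends on later decisions, and a temperature that depends on them can destroy convexity of the dual. We give the policy a counter and pay a bonus proportional to the counter. The temperature is the marginal value of one increment. The smoothed dual is then itself the value of a control problem, so it is convex.

The second is a way to maintain the geometry. The counter is occasionally reset. Because of the resets, one nearly optimal policy confines all good multipliers to a weighted $\ell_1$ ball. We use these balls to update the bonus, so that the search region always has Gaussian width $\tilde O(m)$ in units of a reliable Newton step, at a fixed discount. The dual optimizer pays the square root of this width.

## 2 Preliminaries

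### 2.1 Constrained MDP

A CMDP has finite state and action sets $\mathcal S,\mathcal A$, a kernel $P$, an initial distribution $\rho$, a discount $\gamma\in(0,1)$, and rewards $r_0,\dots,r_m$ with values in $[0,1]$, where $m\ge1$. Put $H=(1-\gamma)^{-1}$ and $V_i^\pi(\rho)=\mathbb E^\pi\sum_{t\ge0}\gamma^tr_i(s_t,a_t)$. The problem is

$$V_0^*=\max_\pi\{V_0^\pi(\rho):\ V_i^\pi(\rho)\ge c_i,\ i=1,\dots,m\}.$$

Following Gladin et al. (2023), we call $\pi$ *$\epsilon$-optimal* if $V_0^*-V_0^\pi(\rho)\le\epsilon$ and the vector of violations $([c_i-V_i^\pi(\rho)]_+)_{i\ge1}$ has Euclidean norm at most $\epsilon$.

### 2.2 Layered max–min problem

Appendix D.1 reduces a CMDP to the following problem. The finitely many states are divided into layers $0,\dots,T-1$, with $T\ge2$. The process starts from a distribution $\rho$ on layer $0$. Each state has two actions, $0$ and $1$. The row $P(\cdot|s,a)$ is a subprobability on the next layer, and missing mass means termination. Rewards are vectors $r(s,a)\in[-1,1]^n$.

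For a possibly history-dependent policy $\pi$, let $\mu^\pi(s,a)$ be the probability of visiting $(s,a)$, and put $V^\pi=\sum_{s,a}\mu^\pi(s,a)r(s,a)$. Let $\Lambda$ be the probability simplex in $\mathbb R^n$. The achievable vectors $V^\pi$ form a polytope, so the minimax theorem gives

$$d^*:=\max_\pi\min_iV_i^\pi=\min_{\lambda\in\Lambda}d(\lambda),\qquad d(\lambda):=\max_\pi\langle\lambda,V^\pi\rangle .$$

### 2.3 Notation

We write $P\phi(s,a)=\sum_{s'}P(s'|s,a)\phi(s')$, $\|v\|_M=(v^\top Mv)^{1/2}$ and $\mathcal B_M=\{v:\|v\|_M\le1\}$. The letter $C$ denotes absolute constants. The notation $\tilde O$ hides fixed powers of logarithms of the parameters, never including the number of states.

For a compact set $X$ and $M\succeq0$, define the width

$$w(X;M)=\Big(\mathbb E\sup_{x,x'\in X}\langle G,x-x'\rangle^2\Big)^{1/2},\qquad G\sim\mathcal N(0,M).$$

It is monotone in $X$ and, by Jensen's inequality, in $M$. It also satisfies $w(X;cM)=\sqrt c\,w(X;M)$ and $w(X;M+N)\le w(X;M)+w(X;N)$.

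## 3 Algorithm for CMDP

The algorithm assumes access to:

1. The rewards, thresholds, discount and initial distribution.
2. Exact **sweeps**. Given $Z\in\mathbb R^{\mathcal S\times(m+2)}$ and $y\in\mathbb R^{\mathcal S\times\mathcal A}$, a sweep returns $PZ$ and $P^\top y$.

In the layered problem, a sweep uses $n+1$ columns and the kernel of a single layer. For a target accuracy $\epsilon\in(0,1)$ in that problem, set

$$J=(L+1)T,\qquad \theta=\frac1{22000\,LT},\qquad \zeta=\frac{\theta}{1200\,JT},\qquad b_{\min}=8T^22^{-L}.$$

Here $L\ge2$ is the least integer for which $b_{\min}\le(\zeta\epsilon/(4JT))^8$. Thus $L=O(\log(T/\epsilon))$.

### 3.1 Smoothed policy optimizer

For $y=(y_{ai})_{a,i\in\{0,1\}}$, let

$$u(y)=y_{10}-y_{00},\qquad \tau(y)=\tfrac14\sum_a(y_{a1}-y_{a0}).$$

On the half-space $\tau>0$ define

$$\Phi(y)=\frac{y_{00}+y_{10}}2+\Big(\frac12-2^{-L}\Big)\tau\,\psi\Big(\frac u\tau\Big),\qquad \psi(x)=|x|+\frac{(1+|x|)^{-L}}L .$$

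This is a soft maximum of $y_{00}$ and $y_{10}$ at temperature $\tau$. Its gradient is a probability vector (Lemma A.1).

Let $q=1/T$, and let $\beta_k\propto2^{-k}$ be a probability distribution on $\{0,\dots,L\}$. Given $\lambda\in\mathbb R^n$ and a *bonus* $b(s,a)>0$, define by backward induction, for all integers $j\ge1$,

$$
\begin{aligned}
Q_j(s,a)&=\langle\lambda,r(s,a)\rangle+j\,b(s,a)+P\Big[qV_1+(1-q)\sum_k\beta_kV_{j+k}\Big](s,a),\\
V_j(s)&=\Phi\big((Q_{j+i}(s,a))_{a,i}\big),\qquad F(\lambda,b)=\sum_s\rho(s)V_1(s).
\end{aligned}\tag{1}
$$

The associated policy $\pi_{\lambda,b}$ keeps a counter $j$, initially $1$. At the *node* $(s,j)$ it draws $(a,i)$ from $\nabla\Phi$, plays $a$, and adds $i$ to the counter. After the transition it resets the counter to $1$ with probability $q$, and otherwise adds $k\sim\beta$. The counter never exceeds $J$ when an action is played.

We call $b$ *regular* if $b_{\min}\le b\le8T$. The function $F(\cdot,b)$ will be nearly quadratic along small multiples of the directions in

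$$\mathcal E(b)=\big\{v:\ \exists\phi\ \text{with}\ |\langle v,r(s,a)\rangle+P\phi(s,a)-\phi(s)|\le b(s,a)\ \text{for all}\ (s,a)\big\}.$$

Clearly $\mathcal E(b)+\mathcal E(b')\subseteq\mathcal E(b+b')$, and $\mathcal E(cb)=c\,\mathcal E(b)$ for $c>0$. Taking $\phi=0$ shows that $\mathcal E(b)$ contains the $\ell_1$ ball of radius $\min b$.

With gradients taken in $\lambda$, the *advantage vectors* are

$$A(s,a)=r(s,a)+P\nabla V_1(s,a)-\nabla V_1(s)\in\mathbb R^n.\tag{2}$$

### 3.2 Dual optimizer

The procedure $\mathrm{Center}(b,M,X,\delta)$ returns $\lambda\in\Lambda$ such that

$$\langle\nabla F(\lambda,b),\lambda'-\lambda\rangle\ge-\delta\qquad\text{for all }\lambda'\in\Lambda.\tag{3}$$

It needs an ellipsoid $\mathcal B_M\subseteq\mathcal E(b)$ and a convex set $X$ that contains a minimizer. Appendix B describes it.

The ellipsoid is updated by means of Lewis's theorem (Lewis, 1978; see Cohen and Peng, 2015). For finitely many nonzero vectors $a_\ell$ there is a matrix $N\succeq0$, whose range is their span, such that

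$$N=\sum_\ell\frac{a_\ell a_\ell^\top}{\|a_\ell\|_{N^\dagger}}.\tag{4}$$

We write $N=\mathrm{Lewis}\{a_\ell\}$ and ignore zero vectors.

**Algorithm 1** (layered max–min problem)

Start with $b_0\equiv1$, $M_0=nI$ and $X_0=\Lambda$. Put $\Delta_k=JT(1-\zeta/4)^k$. For $k=0,1,\dots$:

1. Compute $\lambda_k=\mathrm{Center}(b_k,M_k,X_k,\zeta\Delta_k/4)$.
2. Compute $\pi_k=\pi_{\lambda_k,b_k}$, its visitation probabilities $\mu_k$, and the vectors $A_k$ of (2). If $3\Delta_k/\zeta\le\epsilon$, return $\pi_k$ and $\mu_k$.
3. Set $X_{k+1}=\{\lambda\in X_k:\ \sum_{s,a}\mu_k(s,a)|\langle A_k(s,a),\lambda\rangle|\le12T^2\Delta_k/\zeta\}$.
4. Set $N_k=(24Jn/\Delta_k)^2\,\mathrm{Lewis}\{\mu_k(s,a)A_k(s,a)\}+nI$ and $D_k=(M_k+N_k)^{-1}$.
5. Set $b_{k+1}(s,a)=(1-\zeta)\big(b_k(s,a)+4\zeta\|A_k(s,a)\|_{D_k}\big)$.
6. Set $M_{k+1}=(1-\zeta)^{-2}(M_k^{-1}+8\zeta D_k)^{-1}$.

## 4 Convergence results for the proposed algorithm

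Both results assume exact sweeps and exact real computation between them.

**Theorem 4.1.** *For every layered problem of Section 2.2 and every $\epsilon\in(0,1)$, Algorithm 1 returns a policy with $\min_iV_i^\pi\ge d^*-\epsilon$ after at most*

$$\sqrt n\;T^{10}\,\mathrm{polylog}(nT/\epsilon)$$

*sweeps.*

The proof is in Appendix D.

**Corollary 4.2.** *Consider a feasible finite CMDP with $m$ constraints and known rewards in $[0,1]$. For every $\epsilon\in(0,1)$, a deterministic algorithm finds a stationary $\epsilon$-optimal policy with at most*

$$\frac{\sqrt m}{(1-\gamma)^{10}}\;\mathrm{polylog}\Big(\frac{2m|\mathcal A|}{(1-\gamma)\epsilon}\Big)$$

*sweeps.*

The proof is in Appendix D.1.

*Remark 1 (what is counted).* The gain is in the number of passes over the model. Counted in scalar matrix-vector products at a fixed discount, our method uses $\tilde O(m^{3/2})$, whereas the cutting-plane method uses $\tilde O(m)$ in $\tilde O(m)$ sequential passes. When each row of $P$ has $O(1)$ nonzero entries and the rewards are dense, a sweep costs $O(m|\mathcal S||\mathcal A|)$ operations. This is also the cost of forming one Lagrangian reward. Our dependence on $H$ is much worse than that of Gladin et al. (2023), so the iteration bound improves on theirs only when $m$ exceeds a power of $H$.

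*Remark 2 (what is queried).* Every sweep is a step in the evaluation of one policy $\pi_{\lambda,b}$. All columns but one are values of the given rewards, shifted by their thresholds. The remaining column is the value of the auxiliary reward in (1). In particular, only $\tilde O(\sqrt m)$ policies are evaluated at a fixed discount. These policies use a clock and a counter, but the output is stationary.

## 5 Conclusion

At a fixed discount, a CMDP can be solved to high accuracy with $\tilde O(\sqrt m)$ exact vector sweeps, whatever the number of states. The linear dependence on $m$ in cutting-plane methods can therefore be avoided by using the action values of all the constraints. We have not optimized the power of the horizon, and we prove no lower bound. Inexact sweeps and the arithmetic cost of the method are not analyzed here.

# Supplementary Materials

## A The smoothed policy optimizer

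### A.1 Basic properties

**Lemma A.1.** *On $\{\tau>0\}$, the function $\Phi$ is convex, positively homogeneous and $C^2$, and $\Phi(y+c\mathbf 1)=\Phi(y)+c$. Its gradient is a positive probability vector $\omega(x)$ that depends only on $x=u/\tau$.*

*If $\|v\|_\infty\le\tau(y)/(18LT)$ and $t\in[0,1]$, then each coordinate of $\nabla\Phi(y+tv)$, and the number $v^\top\nabla^2\Phi(y+tv)v$, is within a factor $e^{1/T}$ of its value at $t=0$.*

*Proof.* Write $\nu=2^{-L}$, $c_\nu=\frac12-\nu$ and $z=1+|x|$. Then

$$\psi'(x)=\operatorname{sgn}(x)(1-z^{-L-1}),\qquad\psi''(x)=(L+1)z^{-L-2}.$$

The first sentence follows because $\tau\psi(u/\tau)$ is a perspective function. The partial derivatives are $\omega_{a1}=h$ and $\omega_{a0}=p_a-h$, where

$$p_1=1-p_0=\tfrac12+c_\nu\psi',\qquad h=\tfrac{c_\nu}4(\psi-x\psi')=\tfrac{c_\nu}4z^{-L-1}\big(z/L+|x|\big).$$

We have $\min_ap_a=\nu+c_\nu z^{-L-1}$. If $z\le2$, then $h\le c_\nu z^{-L-1}/2$. If $z>2$, then $h\le\nu/4$. Hence $0<h\le p_a/2$, and $\omega$ is a positive probability vector.

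Differentiation gives $|h'|\le(L+1)h/z$ and $|p_a'|\le(L+1)p_a/z$. Therefore $|(\log\omega_{ai})'|\le3(L+1)/z$.

Put $\vartheta=1/(18LT)$. Along $y+tv$ the temperature $\tau_t$ is at least $\tau(y)/2$, and

$$|\dot x|=|u(v)-x\tau(v)|/\tau_t\le4\vartheta z .$$

So $\log\omega_{ai}$ changes at rate at most $12(L+1)\vartheta\le1/T$. The second derivative along this line equals

$$c_\nu\,\psi''(x)\,\tau_t^{-3}\,\big(\tau(y)u(v)-u(y)\tau(v)\big)^2 .$$

The last factor is constant. The logarithm of the rest changes at rate at most $4(L+2)\vartheta+6\vartheta\le1/T$. ∎

**Lemma A.2.** *The recursion (1) is well defined and has the following properties.*

1. *$F$ is a supremum of linear functions $\langle\lambda,V^\pi\rangle+\langle b,\bar\mu\rangle$, where $\pi$ is a policy and $0\le\bar\mu\le J\mu^\pi$. This extends $F$ to a jointly convex function on $b\ge0$, with $F(\lambda,b)\le d(\lambda)+JT\|b\|_\infty$.*
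2. *For $b>0$ the supremum is attained by $\pi=\pi_{\lambda,b}$, and $\nabla F=V^\pi$. Likewise, $\nabla V_1(s)$ is the reward vector of $\pi$ started at $(s,1)$.*
3. *$V_j(s)$ is convex in $j$, with increments in $[0,T\|b\|_\infty]$.*
4. *If $b$ is regular, then $F(\cdot,b)\ge d$ on $\Lambda$.*
5. *$F$, $\nabla F$, $\nabla^2F$, $\mu^\pi$ and $A$ can be computed with $2JT$ sweeps.*

*Proof.* By backward induction and monotonicity of $\Phi$, $V_j$ is nondecreasing in $j$ and $Q_{j+1}-Q_j\ge b>0$. So all temperatures are positive.

Convexity and homogeneity give $\Phi(y)=\max_x\langle\omega(x),y\rangle$. Thus (1) is the Bellman equation of a control problem. The controller picks $x\in\mathbb R$, the pair $(a,i)$ is drawn from $\omega(x)$, and the reward is $\langle\lambda,r\rangle+(j+i)b$. The counter moves as in Section 3.1. Each control induces a policy of the layered problem. Its payoff has the form in part 1, with $\bar\mu$ the visitation probability weighted by the counter. This proves part 1. The payoff of an optimal control touches the differentiable value function from below, which proves part 2.

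For a given starting node, a control can be written as a function of the observed states, actions, increments and resets. For a fixed such function, the payoff is affine in the initial counter. Its slope is the expected sum of $b$ before the first reset. Taking the supremum proves part 3.

For part 4, let $V^*$ and $Q^*$ be the optimal values for the reward $\langle\lambda,r\rangle$. They lie in $[-T,T]$. If $V_j\ge V^*$ on the next layer for all $j$, then $Q_j\ge Q^*+b_{\min}$. Since $\Phi(y)\ge(1-2^{-L})\max_ay_{a0}+2^{-L}\min_ay_{a0}$, we get $V_j\ge V^*+b_{\min}-2T2^{-L}\ge V^*$.

In layer $t$ only the nodes with $j\le1+t(L+1)$ are needed. One backward sweep per layer and counter value gives all values and gradients. One forward sweep per layer and counter value gives the visitation probabilities. The chain rule then gives

$$\nabla^2F=\sum_{s,j}\Pr\{\pi\text{ visits }(s,j)\}\;Y_{s,j}^\top\,\nabla^2\Phi\;Y_{s,j},$$

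where $Y_{s,j}$ is the $4\times n$ matrix of gradients of the inputs of $\Phi$ at $(s,j)$. ∎

### A.2 Stability

Fix a regular $b$ and any $\lambda\in\mathbb R^n$. Put $\Gamma_j(s)=V_{j+1}(s)-V_j(s)$ and

$$\Gamma_j(s,a)=Q_{j+1}(s,a)-Q_j(s,a)=b(s,a)+(1-q)P\Big[\sum_k\beta_k\Gamma_{j+k}\Big](s,a).\tag{5}$$

Both are nonnegative and nondecreasing in $j$, by Lemma A.2. Since $\beta_{k-1}=2\beta_k$ and $\beta_L\le2^{-L}$,

$$\sum_k\beta_k\Gamma_{j+1+k}(s)\le2\sum_k\beta_k\Gamma_{j+k}(s)+2^{-L}\cdot8T^2 .$$

The last term is $b_{\min}$, so $\Gamma_{j+1}(s,a)\le2\Gamma_j(s,a)$. Let $\omega$ and $\tau=\frac14\sum_a\Gamma_j(s,a)$ be the weights and the temperature at $(s,j)$. Since $\Phi$ is convex and its gradients are probability vectors,

$$\sum_{a,i}\omega_{ai}\Gamma_{j+i}(s,a)\le\Gamma_j(s)\le\max_{a,i}\Gamma_{j+i}(s,a)\le8\tau.\tag{6}$$

**Lemma A.3.** *Add $\xi_j(s,a)$ to the right side of the equation for $Q_j(s,a)$ in (1). Suppose that $0\le\alpha\le\theta$ and*

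$$|\xi_j(s,a)|\le\alpha\Big[b(s,a)+\frac{\Gamma_1(s,a)+\Gamma_1(s)}T\Big]\qquad\text{for all }s,a,j.$$

*Then the perturbed recursion is well defined. At each node the inputs of $\Phi$ change by at most $8e^5\alpha\tau\le\tau/(18LT)$, and $V_j(s)$ changes by at most $e^5\alpha\Gamma_j(s)$.*

*Proof.* Let $\alpha_t=\alpha e^{5(T-t)/T}$, and let primes denote perturbed values. We show by backward induction that $|V_j'(s)-V_j(s)|\le\alpha_t\Gamma_j(s)$ on layer $t$.

Let $s$ be in layer $t$. By the hypothesis, the inequality $\Gamma_1\le\Gamma_{j+k}$ and (5), the continuation term of $Q_j(s,a)$ changes by at most $\alpha_{t+1}(\Gamma_j(s,a)-b(s,a))/(1-q)$. This also holds in the last layer, where the term is zero. Since $1/(1-q)\le1+2/T$,

$$|Q_j'(s,a)-Q_j(s,a)|\le\alpha_{t+1}\big[(1+3/T)\Gamma_j(s,a)+\Gamma_1(s)/T\big].$$

By (6), the inputs at $(s,j)$ change by at most $8\alpha_{t+1}(1+4/T)\tau\le8e^5\alpha\tau$. As $144e^5<22000$, Lemma A.1 applies. Integrating $\nabla\Phi$ along the change and using the first inequality of (6) gives

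$$|V_j'(s)-V_j(s)|\le e^{1/T}\alpha_{t+1}(1+4/T)\Gamma_j(s)\le\alpha_t\Gamma_j(s).\qquad∎$$

Suppose that $\xi=\langle v,r\rangle+P\phi-\phi$. Since $\Phi$ commutes with adding constants, backward induction gives

$$V_j(s)\text{ at }\lambda+tv\ =\ t\phi(s)+\big(V_j(s)\text{ at }\lambda\text{ perturbed by }t\xi\big).\tag{7}$$

**Proposition A.4.** *Let $b$ be regular, $\lambda\in\mathbb R^n$ and $v\in\theta\,\mathcal E(b)$. Write $F=F(\cdot,b)$. Then*

$$\tfrac16\,v^\top\nabla^2F(\lambda)v\ \le\ F(\lambda+v)-F(\lambda)-\langle\nabla F(\lambda),v\rangle\ \le\ \tfrac32\,v^\top\nabla^2F(\lambda)v .$$

*Proof.* By (7) it suffices to consider the perturbation $t\xi$ with $|\xi|\le\theta b$. Dots denote derivatives at $t=0$. For any quantity $Z(t)$, let $R_Z=Z(1)-Z(0)-\dot Z$.

Let $y=y(0)$ be the input vector at a node. Lemma A.3 bounds $\|y(1)-y\|_\infty$ by $\tau/(18LT)$. Applied with $\alpha=t\theta$ and $t\to0$, it gives the same bound for $\|\dot y\|_\infty$. Now

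$$
\begin{aligned}
R_V&=\big[\Phi(y(1))-\Phi(y+\dot y)\big]+\big[\Phi(y+\dot y)-\Phi(y)-\langle\omega,\dot y\rangle\big],\\
\ddot V&=\langle\omega,\ddot y\rangle+\dot y^\top\nabla^2\Phi(y)\dot y .
\end{aligned}
$$

By Lemma A.1, the first bracket equals $\langle\bar\omega,R_y\rangle$ for some $\bar\omega$ that is coordinatewise within a factor $e^{1/T}$ of $\omega$. The second bracket is within the same factor of $\frac12\dot y^\top\nabla^2\Phi(y)\dot y\ge0$.

The vectors $R_y$ and $\ddot y$ are the same nonnegative combinations of the values of $R_V$ and $\ddot V$ on the next layer. Induction over the $T$ layers gives $e^{-1}\ddot V/2\le R_V\le e\,\ddot V/2$. Averaging over $\rho$ proves the claim. ∎

## B Description of the dual optimizer

**Proposition B.1.** *Let $b$ be regular, $M\succ0$ and $\mathcal B_M\subseteq\mathcal E(b)$. Let $X\subseteq\Lambda$ be compact and convex, contain a minimizer of $F(\cdot,b)$ over $\Lambda$, and satisfy $w(X;M)\le W$ for a known $W$. For $\delta\in(0,1]$, a point satisfying (3) can be found with $\tilde O(1+\sqrt{W/\theta})$ evaluations of $(F,\nabla F,\nabla^2F)$. The hidden factor is polynomial in $L$ and $\log(T(2+W)/\delta)$.*

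*Proof.* Write $F=F(\cdot,b)$. Since $\|\nabla F\|_\infty\le T$, the function $F$ varies by at most $2T$ on $\Lambda$.

**Step 1: from values to gradients.** If $\|v\|_1=\theta b_{\min}$, Proposition A.4 gives $v^\top\nabla^2Fv\le12T\|v\|_1$. By homogeneity, $v^\top\nabla^2Fv\le\kappa\|v\|_1^2$ for all $v$ and at all points, where $\kappa=12T/(\theta b_{\min})$.

Let $0<\delta'\le4\kappa$, and suppose that $x$ minimizes $F$ over a convex set $\mathcal C\subseteq\Lambda$ to within $\delta'^2/(8\kappa)$. Comparing $x$ with $x+\frac{\delta'}{4\kappa}(p-x)$ gives

$$\langle\nabla F(x),p-x\rangle\ge-\delta'\qquad\text{for all }p\in\mathcal C.\tag{8}$$

**Step 2: minimization over a ball.** Let $\mathcal C=\Lambda\cap(c+\frac\theta2\mathcal B_M)$ with $c\in\Lambda$. From $x\in\mathcal C$, move to the point $x+v\in\mathcal C$ that minimizes $\langle\nabla F(x),v\rangle+\frac32v^\top\nabla^2F(x)v$.

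Let $x+v^*$ minimize $F$ on $\mathcal C$. Compare with the step $v^*/9$ and use both inequalities of Proposition A.4. This gives

$$F(x+v)\le F(x)+\tfrac19\big(F(x+v^*)-F(x)\big).$$

So the error decreases geometrically.

**Step 3: minimization near a segment.** Let $\mathcal C=\Lambda\cap([x,z]+\frac\theta2\mathcal B_M)$ with $x,z\in\Lambda$. Let $h(t)$ be the minimum in Step 2 for the center $c=x+t(z-x)$. The function $h$ is convex on $[0,1]$, and $\min h=\min_{\mathcal C}F$.

Run ternary search, using Step 2 to obtain upper estimates of $h$ with error at most $\eta<2T$. Each round discards the outer third next to the larger estimate. By convexity, $h$ is at least that estimate minus $2\eta$ on the discarded part. Also, $h\le\min h+\eta$ on an interval of length $\eta/(2T)$. After $O(\log(4T/\eta))$ rounds a point of this interval has been discarded, so the best point found is $3\eta$-optimal. By Step 1, condition (8) on $\mathcal C$ therefore costs polylogarithmically many evaluations.

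**Step 4: Steiner points.** For a nonempty compact convex set $Y$, let $\mathrm{st}(Y)=\mathbb E\arg\max_{x\in Y}\langle G,x\rangle\in Y$, where $G\sim\mathcal N(0,M)$. For nonempty compact convex sets $X=Y_0\supseteq\dots\supseteq Y_K$ and $z_k=\mathrm{st}(Y_k)$,

$$\sum_{k<K}\|z_{k+1}-z_k\|_M\le CW\sqrt{\log(2K)}.\tag{9}$$

This is the movement bound of Bubeck et al. (2020) in Gaussian form (see also Loginov et al., 2026). We include its proof.

Change coordinates so that $M=I$, and let $h_k$ be the support function of $Y_k$. Gaussian integration by parts gives $z_k=\mathbb E[G\,h_k(G)]$. For suitable unit vectors $e_k$, the sum in (9) is therefore

$$\sum_k\mathbb E\big[\langle G,e_k\rangle(h_k-h_{k+1})(G)\big]\le\mathbb E\big[\max_k|\langle G,e_k\rangle|\,(h_0-h_K)(G)\big].$$

Since $0\le(h_0-h_K)(G)\le\sup_{x,x'\in X}\langle G,x-x'\rangle$, the Cauchy–Schwarz inequality proves (9).

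**Step 5: halving the error.** Suppose that $x_0\in\Lambda$ has error at most $2\sigma$. Put $Y_0=X$ and $\delta'=\sigma/(2K)$. For $k=0,\dots,K-1$:

- Let $z_k=\mathrm{st}(Y_k)$ and $\mathcal C_k=\Lambda\cap([x_k,z_k]+\frac\theta2\mathcal B_M)$.
- Use Step 3 to find $x_{k+1}\in\mathcal C_k$ satisfying (8) on $\mathcal C_k$. Put $g_k=\nabla F(x_{k+1})$.
- Set $Y_{k+1}=\{x\in Y_k:\langle g_k,x-x_{k+1}\rangle\le-\sigma\}$, and stop if this set is empty.

Return the best iterate.

Suppose that every iterate has error greater than $\sigma$. By convexity, no cut removes the minimizer, so all $K$ steps are made and $z_K=\mathrm{st}(Y_K)$ is defined. Put

$$u_k=\langle g_k,x_k-x_{k+1}\rangle+\delta'\ge0,\qquad \ell_k=\|z_{k+1}-z_k\|_M .$$

Convexity gives $\sum_ku_k\le F(x_0)-F(x_K)+\sigma/2\le2\sigma$.

Let $t=\min\{1,\theta/(2\ell_k)\}$, with $t=1$ if $\ell_k=0$. The point $p=(1-t)x_k+tz_{k+1}$ lies in $\mathcal C_k$. By (8) and $z_{k+1}\in Y_{k+1}$,

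$$0\le\langle g_k,p-x_{k+1}\rangle+\delta'\le(1-t)u_k-t\sigma/2 .$$

Hence $t<1$ and $\ell_ku_k\ge\theta\sigma/4$. The Cauchy–Schwarz inequality and (9) now give

$$K^2\theta\sigma/4\le\Big(\sum_k\ell_k\Big)\Big(\sum_ku_k\Big)\le2CW\sigma\sqrt{\log(2K)} .$$

This fails for a suitable $K=\tilde O(1+\sqrt{W/\theta})$. With this choice of $K$, the returned point has error at most $\sigma$.

The procedure $\mathrm{Center}$ runs Step 5 for $\sigma=T,T/2,\dots$ until the error bound is at most $\delta^2/(8\kappa)$. Step 1 with $\mathcal C=\Lambda$ then gives (3). ∎

## C Supporting lemmas

In the first two lemmas $b$ is regular and $\pi=\pi_{\lambda,b}$. The quantities $A$, $\Gamma$ and $\mu=\mu^\pi$ are taken at $(\lambda,b)$. The first lemma will show that each update of the bonus is a small perturbation.

**Lemma C.1.** *For $v\in\mathcal E(b)$, we have $|\langle A(s,a),v\rangle|\le300\,(\Gamma_1(s,a)+\Gamma_1(s))$.*

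*Proof.* Choose $\phi$ so that $\xi=\langle v,r\rangle+P\phi-\phi$ satisfies $|\xi|\le b$. Let $\dot V_1$ be the derivative at $t=0$ under the perturbation $t\xi$. By (7), $\langle A,v\rangle=\xi+P\dot V_1-\dot V_1$. Lemma A.3 gives $|\dot V_1(s)|\le e^5\Gamma_1(s)$. By (5), $P\Gamma_1(s,a)\le2(\Gamma_1(s,a)-b(s,a))$. The claim follows from $2e^5<300$. ∎

The second lemma localizes the multipliers. This is where the resets are used.

**Lemma C.2.** *For every $\lambda'\in\mathbb R^n$,*

$$\sum_{s,a}\mu(s,a)\,|\langle A(s,a),\lambda'\rangle|\le3T^2\big(d(\lambda')-\langle\lambda',V^\pi\rangle\big).$$

*Proof.* Let $V^*$ be the optimal value function for the reward $\langle\lambda',r\rangle$. Define

$$\sigma(s,a)=V^*(s)-\langle\lambda',r(s,a)\rangle-PV^*(s,a)\ge0,\qquad U(s)=V^*(s)-\langle\lambda',\nabla V_1(s)\rangle .$$

By telescoping, $R:=d(\lambda')-\langle\lambda',V^\pi\rangle$ is the expected sum of $\sigma$ under $\pi$. In the same way, $U(s)\ge0$ is the expected sum of $\sigma$ when $\pi$ starts at $(s,1)$.

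Put $\mu(s)=\sum_a\mu(s,a)$. Each reset is independent of the past and of the transition it follows, so $\pi$ visits $(s,1)$ with probability at least $q\mu(s)$. Hence $q\sum_{s\in\text{layer }t}\mu(s)U(s)\le R$ for each $t$, and $\sum_s\mu(s)U(s)\le T^2R$. Also, $\sum_{s,a}\mu(s,a)PU(s,a)\le\sum_s\mu(s)U(s)$.

Finally, $\langle A,\lambda'\rangle=U-PU-\sigma$. So the left side is at most $(2T^2+1)R$. ∎

The last lemma records two consequences of (4).

**Lemma C.3.** *Let $N=\mathrm{Lewis}\{a_\ell\}$ and $\chi_\ell=\|a_\ell\|_{N^\dagger}$. Then $\sum_\ell\chi_\ell\le n$. If $\sum_\ell|\langle a_\ell,x\rangle|\le R$ for all $x\in X$, then $w(X;N)\le CR\sqrt{\log(2n)}$.*

*Proof.* Multiplying (4) by $N^\dagger$ and taking traces gives $\sum_\ell\chi_\ell=\operatorname{rank}N$.

Let $x\in X$. Since $|\langle a_\ell,x\rangle|\le\chi_\ell\|x\|_N$, equation (4) gives $\|x\|_N^2\le R\|x\|_N$. Thus $|\langle a_\ell,x\rangle|\le\chi_\ell R$.

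For $G\sim\mathcal N(0,N)$ we have $G=NN^\dagger G=\sum_\ell g_\ell a_\ell$, where each $g_\ell=\langle a_\ell,N^\dagger G\rangle/\chi_\ell$ is standard normal. For any $t>0$,

$$\sup_{x\in X}|\langle G,x\rangle|\le tR+R\sum_\ell\chi_\ell|g_\ell|\mathbf 1\{|g_\ell|>t\}.$$

Take $t=C\sqrt{\log(2n)}$, so that $g_\ell\mathbf 1\{|g_\ell|>t\}$ has $L^2$ norm at most $1/n$. The triangle inequality in $L^2$ completes the proof. ∎

## D Proof of Theorem 4.1

Let $W=C_0\,nJT^2\zeta^{-3/2}\sqrt{\log(2n)}$, with $C_0$ a sufficiently large absolute constant. We prove by induction that the following hold at the start of each iteration.

- **(a)** $b_k$ is regular.
- **(b)** $\mathcal B_{M_k}\subseteq\mathcal E(b_k)$.
- **(c)** Some $\hat\lambda\in\Lambda$ satisfies $F(\hat\lambda,b_k/(1-\zeta))\le d^*+\Delta_k/(1-\zeta)$.
- **(d)** $X_k$ contains every $\lambda\in\Lambda$ with $d(\lambda)\le d^*+\Delta_k$.
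- **(e)** $w(X_k;M_k)\le W$.

Let $\lambda^*$ minimize $d$ on $\Lambda$. For $k=0$, (a) and (d) are clear. Property (b) holds because $\mathcal B_{nI}$ lies in the unit $\ell_1$ ball. Lemma A.2 gives (c) with $\hat\lambda=\lambda^*$, and (e) follows from $w(\Lambda;nI)\le2n$.

Assume (a)–(e) at iteration $k$. Write $\Delta=\Delta_k$ and $\delta=\zeta\Delta/4\le1$.

**Quality of the current policy.** Joint convexity and (c) give

$$\min_\Lambda F(\cdot,b_k)\le(1-\zeta)F\big(\hat\lambda,b_k/(1-\zeta)\big)+\zeta F(\lambda^*,0)\le d^*+\Delta .$$

Since $F(\cdot,b_k)\ge d$ on $\Lambda$, property (d) shows that every minimizer lies in $X_k$. Proposition B.1 therefore applies, and

$$d^*\le F(\lambda_k,b_k)\le d^*+\Delta+\delta.\tag{10}$$

By Lemma A.2, $F(\lambda_k,b_k)=\langle\lambda_k,g\rangle+B$, where $g=V^{\pi_k}$ is the gradient and $B=\langle b_k,\bar\mu\rangle$. Conditions (3) and (10) give $\min_ig_i\ge d^*-B-\delta$. Evaluating the same linear minorant of $F$ at the point in (c) gives

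$$d^*+\frac\Delta{1-\zeta}\ \ge\ \langle\hat\lambda,g\rangle+\frac B{1-\zeta}\ \ge\ d^*-\delta+\frac{\zeta B}{1-\zeta}.$$

Hence $B\le2\Delta/\zeta$, and

$$\min_iV_i^{\pi_k}\ge d^*-3\Delta/\zeta.\tag{11}$$

If the algorithm stops here, its output is correct. Otherwise we verify (a)–(e) for $k+1$.

**Property (a).** Since $D_k\preceq I/n$, we have $\|A_k(s,a)\|_{D_k}\le\|A_k(s,a)\|_\infty\le2T$. So $b_{k+1}\le(1-\zeta)(8T+8\zeta T)\le8T$. The algorithm did not stop, so $\Delta_{k+1}\ge\zeta\epsilon/4$. Therefore

$$b_{k+1}\ge(1-\zeta)^{k+1}\ge(1-\zeta/4)^{8(k+1)}=\big(\Delta_{k+1}/(JT)\big)^8\ge b_{\min}.$$

**Property (b).** Put $b'(s,a)=4\zeta\|A_k(s,a)\|_{D_k}$. The choice $\phi=\langle\nabla V_1,v\rangle$ shows that $4\zeta\mathcal B_{D_k^{-1}}\subseteq\mathcal E(b')$. So $\mathcal E(b_{k+1})$ contains $(1-\zeta)(\mathcal B_{M_k}+4\zeta\mathcal B_{D_k^{-1}})$. Since $D_k\preceq M_k^{-1}$, the support function of this set satisfies

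$$(1-\zeta)\big(\|z\|_{M_k^{-1}}+4\zeta\|z\|_{D_k}\big)\ge(1-\zeta)\big(\|z\|_{M_k^{-1}}^2+8\zeta\|z\|_{D_k}^2\big)^{1/2}=\|z\|_{M_{k+1}^{-1}} .$$

The set therefore contains $\mathcal B_{M_{k+1}}$.

**Property (c).** By Lemma C.1 and (b),

$$\|A_k(s,a)\|_{D_k}\le\|A_k(s,a)\|_{M_k^{-1}}\le300\,(\Gamma_1(s,a)+\Gamma_1(s)).$$

Since $1200\zeta J=\theta/T$, the perturbation $\xi_j=\min\{j,J\}\,b'$ satisfies the hypothesis of Lemma A.3 with $\alpha=\theta$. At all reachable nodes, the perturbed recursion is the recursion for the bonus $b_k+b'$. By Lemma A.1, each decision probability grows by a factor of at most $e^{1/T}$. So the visitation probabilities of $\pi_{\lambda_k,b_k+b'}$ are at most $e\mu_k$. Parts 1 and 2 of Lemma A.2 then give

$$F(\lambda_k,b_k+b')\le F(\lambda_k,b_k)+eJ\langle\mu_k,b'\rangle .$$

Let $N=\mathrm{Lewis}\{\mu_k(s,a)A_k(s,a)\}$. Since $D_k^{-1}\succeq(24Jn/\Delta)^2N$, we have $\|z\|_{D_k}\le\frac\Delta{24Jn}\|z\|_{N^\dagger}$ on the range of $N$. Lemma C.3 gives $\langle\mu_k,b'\rangle\le\zeta\Delta/(6J)$. Together with (10),

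$$F(\lambda_k,b_k+b')\le d^*+(1+3\zeta/4)\Delta\le d^*+\Delta_{k+1}/(1-\zeta).$$

As $b_k+b'=b_{k+1}/(1-\zeta)$, this is (c) with $\hat\lambda=\lambda_k$.

**Property (d).** Let $\lambda\in\Lambda$ satisfy $d(\lambda)\le d^*+\Delta_{k+1}$. Then $\lambda\in X_k$, and (11) gives $d(\lambda)-\langle\lambda,V^{\pi_k}\rangle\le4\Delta/\zeta$. By Lemma C.2, $\lambda\in X_{k+1}$.

**Property (e).** For $h\ge0$,

$$\Big(1+\frac{8\zeta}{1+h}\Big)^{-1}\le1-\frac{4\zeta}{1+h}\le1-4\zeta+4\zeta h .$$

Apply this in coordinates where $M_k=I$ and $N_k$ is diagonal. It gives

$$M_{k+1}\preceq(1-\zeta)^{-2}\big((1-4\zeta)M_k+4\zeta N_k\big).$$

Lemma C.3, the definition of $X_{k+1}$ and the bound $w(\Lambda;nI)\le2n$ give

$$w(X_{k+1};N_k)\le C\,nJT^2\zeta^{-1}\sqrt{\log(2n)}\le\sqrt\zeta\,W/4,$$

provided that $C_0\ge4C$. Since $\sqrt{1-4\zeta}\le(1-\zeta)^2$,

$$w(X_{k+1};M_{k+1})\le(1-\zeta)W+4\sqrt\zeta\,w(X_{k+1};N_k)\le W .$$

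This completes the induction.

**Number of sweeps.** We have $J=\tilde O(T)$, $\theta^{-1}=\tilde O(T)$ and $\zeta^{-1}=\tilde O(T^3)$. Hence $W/\theta=\tilde O(nT^{17/2})$. The algorithm stops after $\tilde O(T^3)$ iterations. By Proposition B.1, each iteration makes $\tilde O(\sqrt n\,T^{17/4})$ evaluations. By Lemma A.2, each evaluation takes $\tilde O(T^2)$ sweeps. The total is $\tilde O(\sqrt n\,T^{37/4})$, which is within the stated bound. ∎

### D.1 Proof of Corollary 4.2

By feasibility and nonnegativity of the rewards, we may assume that $c_i\in[0,H]$. Put $\epsilon_1=\epsilon/(4\sqrt m)$ and $T_0=\lceil H\log(H/\epsilon_1)\rceil\ge2$, so that $H\gamma^{T_0}\le\epsilon_1$.

**The layered problem.** Fix a trial objective value $c_0\in[0,H]$. For $i=0,\dots,m$, the reward $\tilde r_i=r_i-(1-\gamma)c_i$ lies in $[-1,1]$ and has discounted value $V_i^\pi(\rho)-c_i$.

Keep the first $T_0$ steps and record time in the state. Choose each action by $p=\max\{1,\lceil\log_2|\mathcal A|\rceil\}$ binary decisions, through a surjection $\{0,1\}^p\to\mathcal A$. The first $p-1$ decisions only record a bit. The last pays $\tilde r$ and moves according to $\gamma P$.

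This is a layered problem with $n=m+1$ and $T=pT_0$. Each of its sweeps needs at most one sweep of the CMDP. Run Algorithm 1 with accuracy $\epsilon_1$, and let $g$ be the value vector of its output. *Accept* $c_0$ if $\min_ig_i\ge-2\epsilon_1$.

**Bisection.** If $c_0\le V_0^*$, truncating an optimal policy shows that $d^*\ge-\epsilon_1$, so $c_0$ is accepted. Run bisection on $[0,H]$, keeping an accepted lower endpoint. The upper endpoint is always at least $V_0^*$. After $O(\log(H/\epsilon_1))$ runs we have an accepted value $c_0\ge V_0^*-\epsilon_1$.

**A stationary policy.** Sum the visitation probabilities returned for this $c_0$ over time and over the encodings of each action. This gives

$$x(s,a)=\sum_{t<T_0}\gamma^t\Pr\{s_t=s,\ a_t=a\},\qquad g=\sum_{s,a}x(s,a)\tilde r(s,a).$$

Let $\bar x(s)=\sum_ax(s,a)$ and $\bar\pi(a|s)=x(s,a)/\bar x(s)$, with $\bar\pi$ arbitrary where $\bar x(s)=0$. If $P_{\bar\pi}$ is the state transition matrix of $\bar\pi$, then

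$$\bar x=\rho+\gamma P_{\bar\pi}^\top\bar x-z,\qquad\|z\|_1=\gamma^{T_0}.$$

The inverse of $I-\gamma P_{\bar\pi}^\top$ has $\ell_1$ operator norm at most $H$. So $x$ is within $\epsilon_1$, in $\ell_1$, of the unnormalized discounted occupancy measure of $\bar\pi$. It follows that $V_i^{\bar\pi}(\rho)\ge c_i-3\epsilon_1$ for $i=0,\dots,m$.

The optimality gap is therefore at most $4\epsilon_1\le\epsilon$, and the violations have Euclidean norm at most $3\sqrt m\,\epsilon_1\le\epsilon$. Since $T=\tilde O(H)$, Theorem 4.1 gives the stated number of sweeps. ∎
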